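\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Sy}{\mathbb S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cV}{\mathcal V}
\newcommand{\cO}{\mathcal O}
\newcommand{\sSDO}{\sigma_{\rm SDO}}
\newcommand{\sSOCO}{\sigma_{\rm SOCO}}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tr}{Tr}
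\DeclareMathOperator{\Arw}{Arw}

\begin{document}

\title[On the Least Singularity Degree of Conic Representations]{On the Least Singularity Degree of Second-order Conic and Semidefinite Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\footnotesize\noindent{\bf Abstract.}
The singularity degree of a conic optimization problem depends on how the problem is modeled. We fix a linear objective and a compact second-order cone representable set, and minimize the singularity degree over all bounded, strictly feasible representations of the set. Let $\kappa$ be the least nonnegative integer such that the distance to the optimal set is $O(\mathrm{gap}^{2^{-\kappa}})$. By Sturm's error bound, every such representation has singularity degree at least $\kappa$. We prove a converse: if the optimal set is a polytope, for instance a single point, then some second-order conic representation has singularity degree at most $\kappa+2$. The constant $2$ is best possible. In particular, almost every objective admits a representation, depending on that objective, of singularity degree at most three. For curved optimal sets, second-order conic and semidefinite models separate. We give problems in four variables that have a strictly complementary semidefinite representation, while the least singularity degree of their second-order conic representations is arbitrarily large. The arrow-head mappings cannot produce this gain, since they preserve the singularity degree exactly.

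\noindent{\bf Keywords.} Second-order conic optimization; Semidefinite optimization; Semidefinite representation; Singularity degree; Error bound.

\noindent{\bf 2020 Mathematics Subject Classification.} 90C22, 90C25, 90C31, 14P10.\par}

\section{Introduction}

Linear optimization (LO), second-order conic optimization (SOCO) and semidefinite optimization (SDO) are three increasingly expressive ways to model a convex problem. Every solvable LO problem has a strictly complementary solution. In SOCO and SDO this may fail, and the extent of the failure is measured by the singularity degree $d$, the number of facial reduction steps needed to expose the optimal face. Sturm \cite{Sturm} showed that a bounded feasible solution with objective gap $\varepsilon$ lies within $O(\varepsilon^{2^{-d}})$ of the optimal set. The effect of $d$ on algorithms and on forward errors is studied in \cite{Pataki,SWW}.

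Sim and Zhao \cite{SZ} and Sampourmahani, Mohammadisiahroudi and Terlaky \cite{SMT} described how the solutions of a SOCO problem are mapped to those of its arrow-head SDO representations. The latter paper also maps the optimal partition, and it ends by asking how the singularity degree is affected. We show that the arrow-head mappings leave it unchanged. We then turn to the question behind this one. How much of the singularity degree belongs to the problem, and how much to the model?

We keep a compact feasible set and a linear objective fixed, and allow any bounded, strictly feasible representation of the set. Let $\sSOCO$ and $\sSDO$ be the least singularity degrees of the resulting SOCO and SDO problems. Let $\kappa$ be the least nonnegative integer for which the original problem has an error bound with exponent $2^{-\kappa}$. Our main result, Theorem \ref{th:main}, states that
\[
\kappa\le\sSDO\le\sSOCO\le\kappa+2
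\]
whenever the feasible set is SOCO-representable and the optimal set is a polytope. For these problems, the growth of the objective determines the unavoidable singularity degree up to two steps, whatever the dimension and the number of cones. The difficulty lies in the auxiliary variables of a model, which can converge far more slowly than the original ones. We show that the slow ones can always be eliminated.

Our second result, Theorem \ref{th:sep}, shows what can happen when the optimal set is curved. There are SOCO-representable problems in $\R^4$ with $\kappa=0$, $\sSDO=1$ and $\sSOCO$ arbitrarily large. Thus an SDO model of a SOCO problem can be strictly complementary although every SOCO model of it is highly singular. We also show that the constant $2$ cannot be lowered, and that the main theorem does not extend to sets described with $3\times3$ blocks.

Work on optimal representations has mostly concerned their existence and size \cite{Fawzi,GPT,LiShu,Scheiderer}. Work on the singularity degree has mostly concerned a given formulation, as in \cite{Hu,Pataki,SWW}. We are not aware of an earlier upper bound on its minimum over representations in terms of $\kappa$ alone. Our proofs use the cone factorizations of Gouveia, Parrilo and Thomas \cite{GPT}, and Scheiderer's method of studying them in a tensor product of real closed fields \cite{Scheiderer}. The central step, Theorem \ref{th:cancel}, is inspired by the cancellation-free decompositions of circuit polynomials and signomials due to Wang \cite{Wang} and to Murray, Chandrasekaran and Wierman \cite{MCW}. There the monomials are linearly independent, whereas here they satisfy many linear relations. The splitting of an arithmetic-geometric mean inequality into binomial squares goes back to Hurwitz and Reznick \cite{Reznick}.

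We write $\cL^n$ for the Lorentz cone in $\R^n$ and $\Sy^n_+$ for the cone of positive semidefinite $n\times n$ matrices. Thus $\cL^1=\R_+$, and $\cL^3$ is isomorphic to $\Sy^2_+$. The relative interior is denoted by $\ri$. The letter $C$ denotes a positive real constant that may change from line to line. Standard facts about semialgebraic sets and real closed fields can be found in \cite{BCR}.

Section \ref{sec:pre} gives the definitions, and Section \ref{sec:arw} treats the arrow-head mappings. Section \ref{sec:main} proves the main theorem. Section \ref{sec:low} contains the separation of SOCO from SDO and the other lower bounds. Section \ref{sec:con} concludes. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}

Throughout, we consider
\begin{equation}\tag{$\mathcal P$}
z^*:=\min\{c^Tx:\ x\in K\},
\end{equation}
where $K\subset\R^n$ is nonempty, compact, convex and semialgebraic, and $c^Tx$ is not constant on $K$. Let $\ell(x):=c^Tx-z^*$ be the objective gap and $F:=\{x\in K:\ell(x)=0\}$ the optimal set.

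\begin{definition}
The \emph{growth order} $\kappa$ is the least integer $k\ge0$ such that $\dist(x,F)\le C\ell(x)^{2^{-k}}$ on $K$ for some $C$.
\end{definition}

It is finite by the {\L}ojasiewicz inequality. Sharp minima have $\kappa=0$, and quadratic growth gives $\kappa\le1$.

\begin{definition}
Let $\cK$ be a product of Lorentz cones or of semidefinite cones, and let $\cV$ be an affine set that meets $\cK$. A \emph{facial reduction sequence} consists of linear functionals $Z_1,\dots,Z_d$ that vanish on $\cV$ and satisfy
\[
Z_i\ge0\text{ on }\cF_{i-1},\qquad \ri(\cF_d)\cap\cV\ne\emptyset,
\]
where $\cF_0:=\cK$ and $\cF_i:=\cF_{i-1}\cap Z_i^\perp$. The \emph{singularity degree} $\sd(\cK,\cV)$ is the least possible $d$.
\end{definition}

\begin{definition}
A \emph{representation} of $K$ is a triple $(\cK,\cA,\pi)$, with $\cA$ an affine set and $\pi$ an affine map, such that $K=\pi(\cK\cap\cA)$. It is a SOCO or an SDO representation according to the type of $\cK$. It is \emph{regular} if $\cK\cap\cA$ is bounded and meets the interior of $\cK$. Its singularity degree is $\sd(\cK,\cA^*)$, where
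\[
\cA^*:=\{X\in\cA:\ \ell(\pi X)=0\}.
\]
We denote by $\sSOCO$ and $\sSDO$ the least singularity degree of a regular SOCO and of a regular SDO representation, respectively.
\end{definition}

Regularity is the usual interior point condition for the lifted problem and its dual. A regular representation has singularity degree $d\ge1$, and $d=1$ exactly when the lifted pair has a strictly complementary solution. For a regular SDO representation, Sturm's theorem \cite{Sturm} gives
\begin{equation}\label{eq:sturm}
\dist(X,\cK\cap\cA^*)\le C\,\ell(\pi X)^{2^{-d}}\qquad\text{for all }X\in\cK\cap\cA .
\end{equation}

Any representation becomes strictly feasible when $\cK$ is replaced by its smallest face containing $\cK\cap\cA$. That face is a cone of the same type, and facial reduction sequences restrict to it. So this step does not increase the singularity degree.

\begin{remark}
Boundedness is needed both for \eqref{eq:sturm} and for the question to be meaningful. Let $\nu\ge0$ be a linear functional exposing the optimal face of $\cK$. Append the constraint $\left(\begin{smallmatrix}\ell&\nu\\ \nu&z\end{smallmatrix}\right)\succeq0$ with a new, unbounded variable $z$. This leaves $K$ unchanged and makes the singularity degree at most two, without improving any error bound.
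\end{remark}

The next example shows how auxiliary variables inflate the singularity degree.

\begin{example}
Let $k\ge2$, and minimize $x_2$ subject to $|x_1|\le x_2^{1/2+2^{-k}}$ and $0\le x_2\le1$. Here $\kappa=1$. A standard SOCO model is
\[
x_1^2\le x_2w_1,\qquad w_j^2\le w_{j+1}\ \ (1\le j<k),\qquad w_k=x_2\le1,\qquad w_1\ge0 .
\]
The value $w_1=x_2^{2^{1-k}}$ is feasible, while $w_1=0$ at the optimum. By \eqref{eq:sturm}, this model has singularity degree at least $k-1$.
\end{example}

\section{From SOCO to SDO: The Arrow-head Mappings}\label{sec:arw}

Let $\cL=\cL^{n_1}\times\dots\times\cL^{n_r}$, and let $\Phi(x)$ be the block diagonal matrix with blocks
\[
\Arw(x^i)=\begin{pmatrix}x^i_1&(x^i_{2:n_i})^T\\ x^i_{2:n_i}&x^i_1I\end{pmatrix}.
\]
Write $\Sy_+$ for the semidefinite cone of order $\sum n_i$. Then $\Phi^{-1}(\Sy_+)=\cL=\Phi^*(\Sy_+)$. In both derivations of \cite{SMT}, one affine set $\cV$ of the SOCO pair is replaced by $\Phi(\cV)$, and the other by its preimage under $\Phi^*$.

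\begin{theorem}\label{th:arw}
For every affine set $\cV$ that meets $\cL$,
\[
\sd(\cL,\cV)=\sd(\Sy_+,\Phi(\cV))=\sd(\Sy_+,(\Phi^*)^{-1}(\cV)).
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:arw}.
\end{proof}

The statement about $(\Phi^*)^{-1}(\cV)$ is an instance of a known fact about linear images of cones \cite{WW}. The theorem applies to the primal and dual feasible sets and optimal sets, whenever they are nonempty. It also shows that \eqref{eq:sturm} holds for regular SOCO representations.

\begin{corollary}\label{co:low}
We have $\kappa\le\sSDO\le\sSOCO$.
\end{corollary}
\begin{proof}
For the first inequality, apply $\pi$ to \eqref{eq:sturm}. For the second, note that $\Phi$ turns a regular SOCO representation into a regular SDO representation of the same singularity degree.
\end{proof}

\section{From SOCO to SOCO: Reaching the Error Bound}\label{sec:main}

\begin{theorem}\label{th:main}
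Suppose that $K$ has a SOCO representation, regular or not, and that $F$ is a polytope. Then $K$ has a regular SOCO representation, using only half-lines and copies of $\cL^3$, of singularity degree at most $\kappa+2$. Hence
\[
\kappa\le\sSDO\le\sSOCO\le\kappa+2 .
\]
\end{theorem}

\begin{corollary}
If $K$ is compact, has a SOCO representation and is not a single point, then $\sSOCO\le3$ for almost every $c$.
\end{corollary}
\begin{proof}
For almost every $c$, the minimizer over a compact convex semialgebraic set is unique and has quadratic growth \cite{BDL}. Thus $\kappa\le1$.
\end{proof}

The proof of Theorem \ref{th:main} has three parts. We first express the singularity degree through sums of squares. We then remove the unwanted terms from such a sum asymptotically. Finally, we pass from the asymptotic statement to a finite representation.

\subsection{Representations and Certificates}

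Let $K^\vee$ be the cone of affine functions that are nonnegative on $K$, and take a strictly feasible representation. For $x\in K$, choose $X(x)\in\cK\cap\cA$ with $\pi X(x)=x$. For $y\in K^\vee$, put $\mu(y):=\min_Ky$. Strong duality gives $Y(y)\in\cK$ such that
\begin{equation}\label{eq:fact}
y(\pi X)=\mu(y)+\langle X,Y(y)\rangle\qquad\text{for all }X\in\cA .
\end{equation}
Both choices can be made semialgebraically.

In rotated coordinates, a Lorentz cone of dimension at least two is
\[
\{(\alpha,\beta,u):\ \alpha,\beta\ge0,\ \alpha\beta\ge\|u\|^2\}.
\]
With the convention $0/0=0$, the inner product of two of its points is
\begin{equation}\label{eq:bin}
\begin{split}
\alpha\alpha'+\beta\beta'+2u^Tu'
={}&\sum_k\Big(\sqrt\alpha\,\frac{u'_k}{\sqrt{\beta'}}+\frac{u_k}{\sqrt\alpha}\sqrt{\beta'}\Big)^2\\
&+\alpha\Big(\alpha'-\frac{\|u'\|^2}{\beta'}\Big)+\Big(\beta-\frac{\|u\|^2}{\alpha}\Big)\beta'.
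\end{split}
\end{equation}
Hence, if $K$ has a SOCO representation, then $y(x)$ is a finite sum of squares of the form
\begin{equation}\label{eq:binsq}
\big(a(x)b(y)+a'(x)b'(y)\big)^2 .
\end{equation}
The singularity degree is reflected in the sizes of these factors.

\begin{definition}
Let $x_0\in F$ and $\theta>0$. Consider a term $a(x)b(y)$, where $a$ is a bounded function on $K$ and $b$ is a function on $K^\vee$. It has
\begin{itemize}
\item \emph{type B} if $b(y)^2\le C\,y(x_0)$ on $K^\vee$,
\item \emph{type N} if $a(x)^2\le C\,\ell(x)^\theta$ on $K$.
\end{itemize}
A \emph{$\theta$-certificate} is an identity $y(x)=\sum_ih_i(x,y)^2$ on $K\times K^\vee$, with finitely many $h_i$, in which each $h_i$ is a finite sum of terms of type B or N. It is \emph{binomial} if each $h_i$ has at most two terms.
\end{definition}

\begin{lemma}\label{le:cert}
Let $d\ge1$.
\begin{enumerate}
\item[(a)] A regular SDO representation of singularity degree $d$ yields a $2^{1-d}$-certificate with semialgebraic factors, for some $x_0\in F$. For a regular SOCO representation, the certificate can also be chosen binomial.
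\item[(b)] A binomial $2^{1-d}$-certificate yields a regular SOCO representation over half-lines and copies of $\cL^3$ with singularity degree at most $d$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:cert}.
\end{proof}

\subsection{Eliminating Intermediate Terms}

Let $R_1$ and $R_2$ be real closed fields containing $\R$. Let $\cO_i\subset R_i$ be the ring of \emph{finite} elements, those bounded in absolute value by a real number. A finite element $a$ differs from a unique real number $\st(a)$ by an infinitesimal. Put
\[
A:=R_1\otimes_\R R_2,\qquad O:=\cO_1\otimes_\R\cO_2\subset A,
\]
and let $\st:O\to\R$ be the homomorphism $a\otimes b\mapsto\st(a)\st(b)$.

A \emph{monomial} is an element $a\otimes b$ with $a,b>0$. Its factors are unique up to the change $(ta,b/t)$ with real $t>0$. So the monomials form a group in which rational powers are defined. We write $p\preceq q$ if both factors of $p/q$ are finite. A \emph{binomial square} is an element $p+q-2\sqrt{pq}$, where $p$ and $q$ are monomials called its \emph{ends}.

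\begin{theorem}\label{th:cancel}
Let $m_0,m_*$ and $m_1,\dots,m_J$ be monomials, where $J\ge0$ and $m_j\preceq m_0$ for $1\le j\le J$. Let $f\in Om_*$. Suppose that
\[
S=m_1+\dots+m_J+f
\]
is a sum of monomials and binomial squares. Then $S$ has such a decomposition in which every monomial summand, and every end of a square, satisfies
\begin{equation}\label{eq:good}
p\preceq m_0\qquad\text{or}\qquad p\preceq m_0^{1-t}m_*^{t}\ \text{ for some rational }t\in[\tfrac12,1].
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{app:cancel}.
\end{proof}

\subsection{From Asymptotic to Finite Representations}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $v_j$ be the vertices of $F$, and let $x_0$ be their average. Then $0\le y(v_j)\le Cy(x_0)$ for $y\in K^\vee$. Write the point of $F$ nearest to $x\in K$ as a convex combination $\hat x=\sum_j\lambda_j(x)v_j$. Then
\begin{equation}\label{eq:split}
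y(x)=\sum_j\lambda_j(x)\,y(v_j)+(\nabla y)^T(x-\hat x).
\end{equation}

\noindent\textbf{Step 1.} Fix ultrafilters $\mathfrak U$ on $K$ and $\mathfrak V$ on $K^\vee$. The ultrapowers $R_1=\R^K/\mathfrak U$ and $R_2=\R^{K^\vee}/\mathfrak V$ are real closed fields. Identify $\R^K\otimes\R^{K^\vee}$ with an algebra of functions on $K\times K^\vee$, and consider its surjection onto $A$. An element of the kernel is a sum of products in which one factor vanishes on a member of the corresponding ultrafilter. It therefore vanishes on a rectangle $U\times V$ with $U\in\mathfrak U$ and $V\in\mathfrak V$.

Let $S\in A$ be the image of the function $y(x)$. By \eqref{eq:binsq}, $S$ is a sum of monomials and binomial squares. Let $\epsilon\in\cO_1$ be the class of $\dist(x,F)$. Let $\eta,\omega\in R_2$ be the classes of $y(x_0)$ and $1+\|\nabla y\|$.

We claim that $S$ is a sum of squares of elements with at most two terms $a\otimes b$, where in each term
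\begin{equation}\label{eq:types}
a\text{ is finite, and either }\ b^2\le C\eta\ \text{ or }\ a^2\le C\sqrt\epsilon .
\end{equation}
If $\epsilon=0$, this is immediate from \eqref{eq:split}. Otherwise, put $m_*=\epsilon\otimes\omega$. The last term of \eqref{eq:split} has its image in $Om_*$. Let $m_1,\dots,m_J$ be the nonzero images of the other terms. Put $m_0=1\otimes\eta$ if $\eta>0$. If $\eta=0$, then $J=0$ and we put $m_0=m_*$. Theorem \ref{th:cancel} applies. The square root of any monomial in \eqref{eq:good} satisfies \eqref{eq:types}, which proves the claim.

\noindent\textbf{Step 2.} Choose functions representing the factors in this decomposition. The identity and the bounds \eqref{eq:types} then hold pointwise on some rectangle $U\times V$ with $U\in\mathfrak U$ and $V\in\mathfrak V$.

The pairs of ultrafilters containing $U$ and $V$ form an open set in the product of the Stone--\v Cech compactifications of the discrete sets $K$ and $K^\vee$. This product is compact, so finitely many of the rectangles cover $K\times K^\vee$. Partition $K$ and $K^\vee$ into finitely many parts so that each product of two parts lies in one of these rectangles. For each such product, take the corresponding identity and multiply its factors by the indicator functions of the two parts. Adding the results gives one identity on $K\times K^\vee$.

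Every term in it has type B or satisfies
\[
a(x)^2\le C\dist(x,F)^{1/2}\le C\ell(x)^{2^{-\kappa-1}} .
\]
So we have a binomial $2^{1-d}$-certificate with $d=\kappa+2$. Lemma \ref{le:cert}(b) and Corollary \ref{co:low} complete the proof.
\end{proof}

\section{From SOCO to SDO: Beyond the Arrow-head}\label{sec:low}

\subsection{Testing Along a Curve}

Let $R$ be the real closed field of Hahn series in a positive infinitesimal $t$, with real coefficients and real exponents. Let $K(R)$ be the extension of $K$ to $R$. A \emph{generalized polynomial} is a finite real combination of powers $\rho^\gamma$ with $\gamma\in\R$.

\begin{lemma}\label{le:test}
Suppose that $x(t)=(t^{\alpha_1},\dots,t^{\alpha_n})\in K(R)$, with all $\alpha_i>0$ and $\ell(x(t))=t^\lambda$. Suppose that
\[
y=e_0+\sum_ie_it^{-\alpha_i}x_i,\qquad e_i\in\R,\quad e_0>0,
\]
is nonnegative on $K(R)$, and that $y(x_0)\le Ct^{-2\beta}$ for all $x_0\in F$. If there is a semialgebraic $\theta$-certificate, then
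\[
\phi(\rho):=e_0+\sum_ie_i\rho^{\alpha_i}=\sum_jg_j(\rho)^2,
\]
where the $g_j$ are generalized polynomials with exponents in $[0,\beta]\cup[\lambda\theta/2,\infty)$. If the certificate is binomial, each $g_j$ has at most two terms.
\end{lemma}
\begin{proof}
The certificate is an identity in the tensor product of the algebras of semialgebraic functions on $K$ and on $K^\vee$. Evaluate the left factors at $x(t)$ and the right factors at $y$. By the transfer principle, this gives an identity in $R\otimes_\R R$, and the bounds defining the types remain valid. Write the left factors as series in a second variable $s$. The identity becomes $\phi(s/t)=\sum_jh_j^2$.

The supports are well ordered in each variable. So every nonzero $h_j$ has a part of lowest total degree, and this part is a finite sum. Lowest parts cannot cancel in a sum of squares. Hence all $h_j$ have total order at least zero, and their parts $g_j(s/t)$ of degree zero satisfy $\phi=\sum g_j^2$. A power $s^\gamma t^{-\gamma}$ from a term of type N has $\gamma\ge\lambda\theta/2$. One from a term of type B has $\gamma\ge0$ and $-\gamma\ge-\beta$.

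Finally, let $h_j=a\otimes b+a'\otimes b'$ have tensor rank two. By subtracting a real multiple of $a$ from $a'$ and adjusting $b$, we may assume that $a$ and $a'$ have different orders. The leading monomials of the two products are then distinct, so $g_j$ has at most two terms.
\end{proof}

\subsection{Curved Optimal Sets}

\begin{theorem}\label{th:sep}
For every $d\ge1$, there is a compact SOCO-representable set $K\subset\R^4$ and a linear objective with
\[
\kappa=0,\qquad\sSDO=1,\qquad\sSOCO\ge d .
\]
\end{theorem}
\begin{proof}
Put $k=d+1$ and $q=2^k$. Let $K$ be the projection onto $x$ of the system
\begin{equation}\label{eq:sep}
\begin{gathered}
G=\begin{pmatrix}1&x_1&x_3\\x_1&x_2&v_k\\x_3&v_k&x_4\end{pmatrix}\succeq0,\qquad
\begin{pmatrix}x_3&v_j\\v_j&v_{j-1}\end{pmatrix}\succeq0\quad(1\le j\le k),\\
v_0=x_4,\qquad x_4\le x_3,\qquad x_2\le1 .
\end{gathered}
\end{equation}
For given $x_3,x_4\ge0$ and $v_k$, the $2\times2$ constraints are solvable exactly when $|v_k|^q\le x_3^{q-1}x_4$. We minimize $\ell=x_3$, so that
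\[
F=\{(x_1,x_2,0,0):\ x_1^2\le x_2\le1\}.
\]
For $x\in K$, we have $(x_1,x_2,0,0)\in F$ and $0\le x_4\le x_3$. Thus $\kappa=0$.

\noindent\textbf{Step 1.} We show that $\sSDO=1$. The constraints imply $|v_j|\le x_3\le1$, so \eqref{eq:sep} is bounded. It is strictly feasible at $x=(0,\frac12,\frac12,\frac13)$, with $v_1=\dots=v_k$ small and positive.

Let $\nu$ be the sum of $G_{33}$, the slack $x_3-x_4$, and the traces of the $2\times2$ blocks. The face exposed by $\nu$ contains the optimal point $x=(0,\frac12,0,0)$, $v=0$ in its relative interior. Moreover, $\nu\le Cx_3$ on the feasible set. By strong duality, $Cx_3-\nu$ agrees on the affine constraints with a functional $Y$ that is nonnegative on the cone. Then $\nu+Y$ is a facial reduction sequence of length one.

\noindent\textbf{Step 2.} We show that $K$ is SOCO-representable. We claim that $x\in K$ if and only if $0\le x_4\le x_3$, $x_2\le1$, and there are $\tau\in[0,1]$, $r\in[0,x_2]$ and $p\in\R$ with
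\[
p^2\le\tau r,\qquad (x_1-p)^2\le(1-\tau)(x_2-r),\qquad x_3^2\le\tau x_4,\qquad |p|^q\le\tau^{q-1}x_3 .
\]
All these constraints are SOCO-representable \cite{BTN}.

Given a solution of \eqref{eq:sep} with $x_4>0$, take $(\tau,p,r)=(x_3^2,x_3v_k,v_k^2)/x_4$. The second inequality is the Schur complement condition for $G$, and the last follows from $|v_k|^q\le x_3^{q-1}x_4$. If $x_4=0$, take $\tau=p=r=0$.

Conversely, if $\tau>0$, put $v_k=px_3/\tau$. Then $G\succeq\tau^{-1}ww^T$ for $w=(\tau,p,x_3)^T$, and
\[
|v_k|^q\le x_3^{q+1}/\tau\le x_3^{q-1}x_4 .
\]
If $\tau=0$, then $x\in F$. This proves the claim.

\noindent\textbf{Step 3.} We bound $\sSOCO$ from below. The point $(t,t^2,t^q,t^{2q})$ lies in $K(R)$, with $v_k=t^{q+1}$. For any solution of \eqref{eq:sep} over $R$, the arithmetic-geometric mean inequality gives
\[
\frac{v_k}{t^{q+1}}\le\Big(1-\frac1q\Big)\frac{x_3}{t^q}+\frac1q\,\frac{x_4}{t^{2q}} .
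\]
Combine this with $\xi^TG\xi\ge0$ for $\xi=(1,-t^{-1},-t^{-q})^T$. We find that
\[
y=1-\frac{2x_1}t+\frac{x_2}{t^2}-\frac2q\,\frac{x_3}{t^q}+\Big(1+\frac2q\Big)\frac{x_4}{t^{2q}}
\]
is nonnegative on $K(R)$. Lemma \ref{le:test} applies with $\lambda=q$, $\beta=1$ and
\[
\phi=(1-\rho)^2+\psi,\qquad\psi=-\frac2q\rho^q+\Big(1+\frac2q\Big)\rho^{2q}.
\]

Suppose that there is a semialgebraic binomial $\theta$-certificate with $\theta>4/q$. Write $g_j=g_j'+g_j''$, where $g_j'$ has exponents in $[0,1]$ and $g_j''$ has exponents larger than $2$. Comparing exponents up to $2$ gives $\sum_j(g_j')^2=(1-\rho)^2$, so $g_j'(1)=0$. A nonzero $g_j'$ therefore has two terms, which forces $g_j''=0$. All cross terms vanish, and $\psi=\sum_j(g_j'')^2$. This is impossible, because $\psi<0$ for small $\rho>0$.

Hence $\theta\le4/q=2^{1-d}$, and Lemma \ref{le:cert}(a) gives $\sSOCO\ge d$.
\end{proof}

\begin{remark}
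The loss is visible in the actual errors. The proof of Lemma \ref{le:cert}(a) produces a $\theta$-certificate from any regular representation that satisfies \eqref{eq:sturm} with exponent $\theta$. So no regular SOCO representation of this problem has an error bound with exponent larger than $2^{1-d}$, whereas \eqref{eq:sep} has one with exponent $1/2$.
\end{remark}

\subsection{Sharpness of the Main Theorem}

The lower bound in Theorem \ref{th:main} is attained for every $\kappa\ge1$. To see this, minimize $x_2$ subject to $x_1^{2^\kappa}\le x_2\le1$, modeled by $\kappa$ repeated squarings. The upper bound is attained as well.

\begin{proposition}
For every $\kappa\ge0$, there is a compact SOCO-representable set in $\R^3$ and an objective with a unique minimizer, growth order $\kappa$, and $\sSDO=\sSOCO=\kappa+2$.
\end{proposition}
\begin{proof}
Minimize $x_3$ subject to
\[
x_1\ge0,\qquad x_1^{3/2}\le x_2\le x_1,\qquad x_1^{2^\kappa}\le x_3\le1 .
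\]
The minimizer is $0$, and the growth order is $\kappa$. Apply Lemma \ref{le:test} with $x(t)=(t,t^{3/2},t^{2^\kappa})$ and $y=1-3x_1/t+2x_2/t^{3/2}$. Here $\beta=0$, and $y$ is nonnegative on $K(R)$ because
\[
\phi=1-3\rho+2\rho^{3/2}=(1-\sqrt\rho)^2(1+2\sqrt\rho).
\]
If $\sSDO\le\kappa+1$, then $\phi=\sum_j(a_j+g_j)^2$, with constants $a_j$ and with all exponents of $g_j$ at least $1/2$. These exponents are at most $3/4$, since leading terms cannot cancel. The terms with exponent at least one then give $\sum_jg_j^2=-3\rho+2\rho^{3/2}$, which is negative for small $\rho$. So $\sSDO\ge\kappa+2$, and Theorem \ref{th:main} gives equality.
\end{proof}

Finally, the main theorem depends on the cones being second-order cones.

\begin{proposition}\label{pr:three}
For every $d\ge1$, there is a compact set that has an SDO representation with blocks of order at most three, and an objective with a unique minimizer, such that $\kappa=0$ and $\sSDO\ge d$.
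\end{proposition}
\begin{proof}
See Appendix \ref{app:three}.
\end{proof}

\section{Conclusion}\label{sec:con}

The arrow-head mappings preserve the singularity degree, but other changes of representation can lower it. For a compact SOCO-representable set and an objective whose optimal set is a polytope, the least singularity degree of a regular representation lies between $\kappa$ and $\kappa+2$. In that case, SDO models gain at most two steps over SOCO models. For curved optimal sets, the gain can be arbitrarily large.

Theorem \ref{th:main} is an existence result. The representation depends on the objective, and the proof gives no bound on its size. It would be useful to have such a bound. We also do not know whether $\sSDO-\kappa$ is bounded by an absolute constant for all compact SOCO-representable sets and arbitrary optimal faces.

\appendix

\section{Proof of Theorem \ref{th:arw}}\label{app:arw}

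\noindent\textbf{Step 1.} The functionals vanishing on $(\Phi^*)^{-1}(\cV)$ are the matrices $\Phi(z)$ with $z\in\cV^\perp$. For a face $\cG$ of $\cL$, the face $\hat\cG:=\Sy_+\cap(\Phi^*)^{-1}(\cG)$ is mapped onto $\cG$ by $\Phi^*$. So $\Phi(z)$ is nonnegative on $\hat\cG$ exactly when $z$ is nonnegative on $\cG$, and it then exposes the face corresponding to $\cG\cap z^\perp$. Since $\Phi^*(\ri\hat\cG)=\ri\cG$, the facial reduction sequences for $\cV$ and $(\Phi^*)^{-1}(\cV)$ correspond to each other.

\noindent\textbf{Step 2.} Let $Z_1,\dots,Z_d$ be a facial reduction sequence for $\Phi(\cV)$, with faces $\cF_i$. The vectors $\Phi^*Z_i$ form one for $\cV$, with faces $\Phi^{-1}(\cF_i)$. Indeed, $\Phi(x)\in\ri\cF_d$ implies $x\in\ri\Phi^{-1}(\cF_d)$.

\noindent\textbf{Step 3.} Conversely, let $z_1,\dots,z_d$ be a facial reduction sequence for $\cV$, with faces $\cG_i$. Let $\cF_i$ be the smallest face of $\Sy_+$ containing $\Phi(\cG_i)$. Since $\Phi(\ri\cG_d)\subset\ri\cF_d$, it suffices to find block diagonal matrices $Z_i$ with $\Phi^*Z_i=z_i$ that expose $\cF_i$ in $\cF_{i-1}$.

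Consider one step and one block, with current face $\cG$ and vector $z$. For a nonzero boundary point $x$ of the Lorentz cone, put $\bar x=(x_1,-x_{2:n})$. The range of $\Arw(x)$ is $\bar x^\perp$. There are three cases.

If $\cG$ is the whole cone, then $z$ lies in it. Take $Z=0$ if $z=0$, and a positive definite preimage of $z$ if $z$ is interior. Otherwise take $Z=zz^T/(2z_1)$, whose kernel is the range of $\Arw(\bar z)$.

If $\cG$ is the ray through a boundary point $x$, choose $\tau\ge0$ with $z-\tau\Phi^*(I)\in x^\perp$. Write this vector as $2\Arw(\bar x)v$, and take $Z=\tau I+\bar xv^T+v\bar x^T$. Then $\Phi^*Z=z$. The compression of $Z$ to $\bar x^\perp$ is $\tau I$, and $\tau>0$ exactly when $z^Tx>0$.

If $\cG=\{0\}$, take any preimage of $z$. \qed

\section{Proof of Lemma \ref{le:cert}}\label{app:cert}

\noindent\textbf{Step 1.} We begin (a) with Sturm's estimate for a regular SDO representation, viewed as block diagonal. Let $Z_1,\dots,Z_d$ be a facial reduction sequence for $\cA^*$. Let $N_i$ be the orthogonal projector onto the common kernel of the matrices in $\cF_i$, and put $\nu_i=\langle N_i,X\rangle$ for $X\in\cK\cap\cA$.

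As $Z_i$ vanishes on $\cA^*$, it is a multiple of $\ell$ on $\cA$. The compression of $Z_i$ to the kernel of $N_{i-1}$ is positive semidefinite and has the same range as $N_i-N_{i-1}$. Since $X$ is bounded, the rest of $Z_i$ contributes $O(\sqrt{\nu_{i-1}})$ to $\langle Z_i,X\rangle$. Therefore $\nu_i\le C(\ell+\sqrt{\nu_{i-1}})$ with $\nu_0=0$, and
\begin{equation}\label{eq:nu}
\nu_d\le C\ell^{2^{1-d}} .
\end{equation}

\noindent\textbf{Step 2.} Take $X^*\in\ri(\cF_d)\cap\cA^*$ and $x_0=\pi X^*$. By \eqref{eq:fact}, both $\mu(y)$ and $\langle X^*,Y(y)\rangle$ are at most $y(x_0)$. In particular, $1\cdot\sqrt{\mu(y)}$ has type B. Choose an orthonormal basis in which $X^*$ is diagonal. With $X=X(x)$ and $Y=Y(y)$,
\[
\langle X,Y\rangle=\sum_{i,j}\Big(\sum_k(X^{1/2})_{ik}(Y^{1/2})_{kj}\Big)^2 .
\]
The factors of the $k$th term have squares at most $X_{kk}$ and $Y_{kk}$. If $X^*_{kk}>0$, then $Y_{kk}\le Cy(x_0)$, and the term has type B. Otherwise $X_{kk}\le\nu_d$, and it has type N by \eqref{eq:nu}.

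For a SOCO representation, choose rotated coordinates in which each block of $X^*$ is $(\alpha^*,\beta^*,0)$. Apply \eqref{eq:nu} to the arrow-head image, using Theorem \ref{th:arw}. It shows that $\alpha\le C\ell^{2^{1-d}}$ if $\alpha^*=0$, and likewise for $\beta$. Each term $ab$ in \eqref{eq:bin} satisfies either $a^2\le\alpha$ and $b^2\le\alpha'$, or $a^2\le\beta$ and $b^2\le\beta'$. So it has type B or N, as above. Half-lines give single terms and are treated in the same way. This proves (a).

\noindent\textbf{Step 3.} For (b), write $h_i=a_ib_i+a_i'b_i'$, inserting zero terms if necessary. Let $X(x)$ and $Y(y)$ be block diagonal with $2\times2$ blocks $(a_i,a_i')^T(a_i,a_i')$ and $(b_i,b_i')^T(b_i,b_i')$. Let $P$ be the diagonal projector onto the positions of type B, and put $N=I-P$. Fix $C$ so that
\[
y(x)=\langle X(x),Y(y)\rangle,\qquad\langle P,Y(y)\rangle\le Cy(x_0),\qquad\langle N,X(x)\rangle\le C\ell(x)^{2^{1-d}} .
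\]

The new variables are a block diagonal $X\succeq0$ of the same shape, scalars $s_1,s_2,s_3\ge0$, and matrices $T_1,\dots,T_{d-1}\in\Sy^2_+$. Abbreviate $w_1=\langle N,X\rangle/C$ and $w_{j+1}=(T_j)_{22}$. With a large constant $M$, impose
\begin{align*}
&y(x)=\langle X,Y(y)\rangle+s_1\big(Cy(x_0)-\langle P,Y(y)\rangle\big)\quad\text{for all }y\in K^\vee,\\
&\Tr X+s_1+s_2=M,\qquad (T_j)_{11}=1,\qquad(T_j)_{12}=w_j,\qquad w_d+s_3=\ell(x).
\end{align*}
These equations are affine in the variables, so finitely many of them suffice. They determine $x$ as an affine function of $(X,s_1)$, because $K^\vee$ spans all affine functions.

Every solution has $y(x)\ge0$ for all $y\in K^\vee$, so $x\in K$. Conversely, each $x\in K$ is obtained from $X=X(x)$, $s_1=0$ and $w_{j+1}=w_j^2$. The solution set is bounded.

\noindent\textbf{Step 4.} The functionals
\[
w_d+s_3,\qquad w_{d-1}-(T_{d-1})_{12},\qquad\dots,\qquad w_1-(T_1)_{12}
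\]
vanish on the optimal affine set. Each is nonnegative on the face exposed by its predecessors, since $w_{j+1}=0$ forces $(T_j)_{12}=0$. The last face is given by $s_3=w_1=\dots=w_d=0$. Its relative interior contains the optimal solution with $x=x_0$, $X=P/C$ and $s_1=1/C$. So the singularity degree is at most $d$. Passing to the smallest face that contains the feasible set makes the representation regular. \qed

\section{Proof of Theorem \ref{th:cancel}}\label{app:cancel}

Write $p\sim q$ if $p\preceq q\preceq p$. Write $p\prec q$ if $p\preceq q$ but not $p\sim q$. For $p\preceq q$, the number $\st(p/q)$ is positive if $p\sim q$ and zero if $p\prec q$.

We use the following fact from \cite[Proposition 3.5]{Scheiderer}.
\begin{equation}\label{eq:unit}
\text{If $u\in O$ and $\st(u)>0$, then $u$ is a sum of monomials $\sim1$.}
\end{equation}
For completeness, $u-\st(u)$ is a sum of terms $a\otimes1$, $1\otimes b$ and $a\otimes b$ with $a,b$ infinitesimal. Distribute $\st(u)$ among them and use, for real $\delta>0$,
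\[
2(\delta^2+a\otimes b)=(\delta+a)\otimes(\delta+b)+(\delta-a)\otimes(\delta-b).
\]

\subsection{Slots and Circuits}

Fix a finite family of monomials $m_i$, whose indices we call \emph{slots}. We work in the direct sum $\bigoplus_iOm_i$. Let $[u]_i$ denote the vector with entry $u$ in slot $i$ and zeros elsewhere. The \emph{value} of a vector is the sum of its entries in $A$.

An \emph{atom} is a vector $[p]_i$ with $p$ a monomial and $p\preceq m_i$. A \emph{circuit} is an expression
\[
\sum_k\lambda_k[p_k]_{i_k}-[n]_j,\qquad n=\prod_kp_k^{\lambda_k},
\]
where the $\lambda_k$ are positive rationals with sum one, $p_k\preceq m_{i_k}$ and $n\preceq m_j$. The $p_k$ are its \emph{vertices} and $n$ is its \emph{center}. The circuit is
\begin{itemize}
\item \emph{internal} if $i_k=j$ for all $k$;
\item an \emph{exit} from $j$ if $i_k\ne j$ for all $k$;
\item a \emph{transfer} if it is an exit with a single vertex;
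\item a \emph{pivot} for $j$ if it is not internal and $n\sim m_j$.
\end{itemize}
Atoms and circuits are called \emph{generators}. A generator multiplied by a monomial $\preceq1$ is again a generator. By \eqref{eq:unit}, a generator multiplied by $u\in O$ with $\st(u)>0$ is a sum of generators.

We use two operations on circuits.

\emph{Substitution.} Suppose that $D$ has a vertex $p$ of weight $\lambda$ in slot $w$, and that $E$ has center $p$ in slot $w$. Then $D+\lambda E$ is a circuit in which $p$ is replaced by the vertices of $E$.

\emph{Merging.} Several vertices in one slot can be replaced by their weighted geometric mean. The difference is an internal circuit.

\begin{lemma}\label{le:transfer}
A vector of value zero is a sum of transfers.
\end{lemma}
\begin{proof}
Let the entries be $u_i$, and write $m_i=a_i\otimes b_i$. Choose finite-dimensional real subspaces $U\subset R_1$ and $V\subset R_2$ such that
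\[
u_i\in(U\cap\cO_1a_i)\otimes(V\cap\cO_2b_i)\qquad\text{for all }i .
\]
The subspaces $U\cap\cO_1a_i$ form a chain. So $U$ has a basis of positive elements that contains a basis of each of them, and the same holds for $V$. Expand the $u_i$ in the product basis. A basis monomial $p$ occurs only in slots with $p\preceq m_i$, and its real coefficients add up to zero. Its contribution is therefore a positive combination of transfers $[p]_i-[p]_j$.
\end{proof}

\subsection{Eliminating One Slot}

\begin{lemma}\label{le:elim}
Let $z$ be written as a sum of generators that includes a pivot for $w$, and suppose that the entry of $z$ in slot $w$ is zero. Then $z$ is a sum of generators that do not involve slot $w$, with the following properties.
\begin{enumerate}
\item[(i)] Generators of the old sum that do not involve slot $w$ are kept.
\item[(ii)] A slot holds the center of a non-internal circuit in the new sum only if it did so in the old sum.
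\item[(iii)] If the old sum has a pivot for $v$, and $m_w\not\preceq m_v$, then so does the new sum.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $m=m_w$. After merging, every non-internal circuit has at most one vertex in slot $w$.

\noindent\textbf{Step 1.} We remove the non-internal circuits that have both their center and a vertex in slot $w$. Such a circuit has the form
\[
L=\lambda[p]_w+(1-\lambda)\Gamma-[n]_w,\qquad 0<\lambda<1 .
\]
Here $\Gamma$ is a convex combination of vertices outside slot $w$. If $g$ is their weighted geometric mean, then $n=p^\lambda g^{1-\lambda}$. If $p\sim m$, this relation gives $g\preceq m$. There are three cases.

\emph{Case 1: $g\preceq m$.} Then
\[
L=\big(\lambda[p]_w+(1-\lambda)[g]_w-[n]_w\big)+(1-\lambda)\big(\Gamma-[g]_w\big)
\]
is an internal circuit plus an exit. If $n\sim m$, then $g\sim m$, so the exit is a pivot.

\emph{Case 2: $g\not\preceq m$ and $n\sim m$.} Then $p\prec n$, and $\tau:=n/g=(p/n)^{\lambda/(1-\lambda)}\prec1$. Put $u=1-\lambda p/n$. We have
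\[
L=u\big(\tau\Gamma-[n]_w\big)+(1-\lambda-u\tau)\Gamma .
\]
Both coefficients have positive standard part. So $L$ is a sum of atoms and of exits that are pivots.

Treat these two cases first. Afterwards, the sum contains an exit from $w$ that is a pivot. Write it as $\alpha_1E_1$, where $E_1=\Gamma_1-[m]_w$ has center exactly $m$ and $\st(\alpha_1)>0$. For $u\in O$ with $\st(u)=0$, we may \emph{borrow} $uE_1$. This means that we add $uE_1$ to another summand and replace $\alpha_1$ by $\alpha_1-u$, which has the same standard part.

\emph{Case 3: $g\not\preceq m$ and $n\prec m$.} Then $p\prec m$. Borrow $\lambda(p/m)E_1$. By substitution, this turns $L$ into an exit from $w$.

\noindent\textbf{Step 2.} Consider an internal circuit $[u]_w$. We have $\st(u/m)\ge0$ by the arithmetic-geometric mean inequality. If $\st(u/m)>0$, it is a sum of atoms by \eqref{eq:unit}. Otherwise, borrow $(u/m)E_1$. The result is $(u/m)\Gamma_1$. Its terms have the form $[\lambda_kup_k/m]_{i_k}$ with $i_k\ne w$, and each of them is an internal circuit in slot $i_k$.

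Call a generator a \emph{user} if it is an atom in slot $w$, or a circuit with one vertex in slot $w$ and its center elsewhere. Only users and exits from $w$ now involve slot $w$. Suppose that a user and an exit from $w$ have opposite entries in slot $w$. Then their sum is either a sum of atoms or, by substitution, a circuit. In both cases it does not involve slot $w$.

\noindent\textbf{Step 3.} If a user has entry $u\prec m$ in slot $w$, borrow $(u/m)E_1$ to cancel that entry. Write the remaining users as $\beta_jD_j$, where $D_j$ has entry $m$ in slot $w$ and $\beta_j\sim1$. There is at least one of them, because the entry of $z$ in slot $w$ is zero and $\st(\alpha_1)>0$. Now cancel each exit with center $n\prec m$ by borrowing $(n/m)D_1$ from $\beta_1D_1$ in the same way.

What is left of the generators involving slot $w$ is
\[
\sum_i\alpha_iE_i+\sum_j\beta_jD_j,\qquad\sum_i\alpha_i=\sum_j\beta_j ,
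\]
where each $E_i$ is an exit with center $m$, and all $\st(\alpha_i)$ and $\st(\beta_j)$ are positive. For $i,j\ge2$, put
\[
\gamma_{ij}=\frac{\st(\alpha_i)\st(\beta_j)}{\sum_k\st(\alpha_k)} .
\]
Define the first row and column in $O$ so that the row sums are $\alpha_i$ and the column sums are $\beta_j$. The displayed formula then gives $\st(\gamma_{ij})$ for all $i,j$, so these numbers are positive. The remaining sum equals $\sum_{i,j}\gamma_{ij}(E_i+D_j)$. This is a sum of generators that do not involve slot $w$.

\noindent\textbf{Step 4.} Property (i) is clear. Every new non-internal circuit comes from a user and has its center in the same slot as that user, which gives (ii).

For (iii), we may assume that the pivot for $v$ is a user. Then the new sum contains a circuit with center $\sim m_v$ in slot $v$ that is obtained by substituting a multiple of some $E_i$. The vertices of $E_i$ cannot all lie in slot $v$, for then their geometric mean $m_w$ would satisfy $m_w\preceq m_v$. So this circuit is not internal.
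\end{proof}

\subsection{Completion of the Proof}

\noindent\textbf{Step 1.} We normalize the given decomposition of $S$. A binomial square is $(a\otimes b-a'\otimes b')^2$, where by symmetry we may assume that $a'/a$ is finite. With $\delta=\st(a'/a)$, replace $a'$ by $a'-\delta a$ and $b$ by $b-\delta b'$. This does not change the square. It now appears either as a sum of monomials, possibly empty, or as $p+q-2\sqrt{pq}$ with the left factor of $q/p$ infinitesimal. We may thus assume that $p\not\preceq\sqrt{pq}$ in every square.

\noindent\textbf{Step 2.} Let $W$ be the finite set consisting of $m_1,\dots,m_J,m_*$, the monomial summands, and the monomials $p,q,\sqrt{pq}$ of all squares. We use the slots $1,\dots,J$ and $*$, together with \emph{auxiliary} slots. There is one auxiliary slot $w$ for each $\preceq$-maximal $\sim$-class of $W$ that contains none of $m_1,\dots,m_J,m_*$, and $m_w$ is a representative of that class. Slot $0$ is not used yet. For auxiliary $w$, we have $m_w\not\preceq m_i$ for all the other slots $i$.

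Each monomial of $W$ can be placed in some slot. This turns the decomposition of $S$ into a sum of generators with value $S$. By Lemma \ref{le:transfer}, adding suitable transfers gives a sum of generators equal to
\[
\sum_{j=1}^J[m_j]_j+[f]_* .
\]

Let $w$ be auxiliary. A monomial $\sim m_w$ occurs in the sum and must lie in slot $w$. The total entry in that slot is zero. Dividing by $m_w$ and taking standard parts shows that slot $w$ holds a center $n\sim m_w$. It is not the center of a transfer, since $m_w\not\preceq m_i$ for $i\neq w$. So it comes from a square $p+q-2\sqrt{pq}$. As $p\not\preceq\sqrt{pq}$, the vertex $p$ lies in another slot. Thus every auxiliary slot has a pivot.

\noindent\textbf{Step 3.} Now introduce slot $0$, and add the transfers $[m_j]_0-[m_j]_j$. They are pivots for the slots $1,\dots,J$, and the sum becomes
\[
z=[m_1+\dots+m_J]_0+[f]_* .
\]
Apply Lemma \ref{le:elim} to the auxiliary slots one at a time, and then to the slots $1,\dots,J$. The required pivots survive by (iii) and (i), respectively. In the end, $z$ is a sum of generators in the slots $0$ and $*$. By (ii), every non-internal circuit among them has its center in slot $*$.

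\noindent\textbf{Step 4.} It remains to take values. For monomials $p$ and $q$, write $g(t)=p^{1-t}q^t$. For integers $0\le k\le N$,
\[
\Big(1-\frac kN\Big)g(0)+\frac kN\,g(1)-g\Big(\frac kN\Big)
=\sum_{i=1}^{N-1}\frac{\min(i,k)\,(N-\max(i,k))}{N}\,\Delta_i,
\]
where $\Delta_i=g(\frac{i-1}N)-2g(\frac iN)+g(\frac{i+1}N)$ is a binomial square. By merging two vertices at a time, the value of any circuit is therefore a sum of binomial squares whose ends are positive multiples of geometric means of its vertices. Each of the two classes in \eqref{eq:good} is closed under these operations. So atoms and internal circuits have the required form.

After merging, a non-internal circuit has value zero or value
\[
Q=(1-\lambda)g(0)+\lambda g(1)-g(\lambda),\qquad0<\lambda<1,
\]
where $g(0)\preceq m_0$ and $g(\lambda),g(1)\preceq m_*$. If $\lambda\ge\frac12$, write
\[
Q=(1-\lambda)\big[g(0)+g(1)-2g(\tfrac12)\big]+\big[2(1-\lambda)g(\tfrac12)+(2\lambda-1)g(1)-g(\lambda)\big].
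\]
If $\lambda<\frac12$, then $g(2\lambda)\preceq m_*$, and we write
\[
\frac{Q}{1-\lambda}=\big[g(0)+g(2\lambda)-2g(\lambda)\big]+\Big[\frac{1-2\lambda}{1-\lambda}\,g(\lambda)+\frac\lambda{1-\lambda}\,g(1)-g(2\lambda)\Big].
\]
In both cases, the first bracket is a binomial square whose ends satisfy \eqref{eq:good}. The second is the value of a circuit whose vertices all lie in the second class of \eqref{eq:good}. \qed

\section{Proof of Proposition \ref{pr:three}}\label{app:three}

\noindent\textbf{Step 1.} For $0\le j\le d$, put $i=\max(j,1)$ and $k_j=2^{i-1}$, and impose
\[
G_j=\begin{pmatrix}1&z_i&u_j\\z_i&z_{i+1}&v_j\\u_j&v_j&r_j\end{pmatrix}\succeq0,\qquad|u_j|,\ |v_j|,\ r_j\le z_{d+1}\le1 .
\]
Let $K$ be the projection onto $(z_{d+1},u,v,r)$, and minimize $z_{d+1}$. The minimizer $0$ is unique, and $\kappa=0$.

Choose $\gamma_0,\dots,\gamma_d>2^d$ such that $1,\gamma_0,\dots,\gamma_d$ are linearly independent over $\mathbb Q$. A point of $K(R)$ is given by
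\[
z_i=t^{2^{i-1}},\qquad u_j=t^{\gamma_j},\qquad v_j=t^{\gamma_j+k_j},\qquad r_j=t^{2\gamma_j}.
\]
Let $\xi_0=(2,t^{-1},-t^{-\gamma_0})^T$, and let $\xi_j=(2,-t^{-k_j},-t^{-\gamma_j})^T$ for $j\ge1$. Let $\omega_0=\omega_1=\frac12$, and let $\omega_j=4^{1-j}$ for $j\ge2$. The variables $z_1,\dots,z_d$ cancel in $y=\sum_j\omega_j\xi_j^TG_j\xi_j$. So Lemma \ref{le:test} applies, with $\lambda=2^d$, $\beta=0$ and
\[
\phi=\sum_{j=0}^d\omega_j\big(w_j-p_j(\rho)\big)^2 ,
\]
where $w_j=\rho^{\gamma_j}$, $p_0=2+\rho$, and $p_j=2-\rho^{k_j}$ for $j\ge1$.

\noindent\textbf{Step 2.} Let $\phi=\sum_ig_i^2$. Extend $1,\gamma_0,\dots,\gamma_d$ to a basis of the rational span of all exponents that occur. The identity is then one in independent variables with rational exponents. The exponents of each $g_i$ lie in half the Newton polytope of $\phi$. Hence
\[
g_i=\sum_eq_e(\rho)\,w^e,\qquad e\in\mathbb Q^{d+1}_+,\quad\sum_je_j\le1,
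\]
where $q_e$ has rational exponents and is constant when $\sum_je_j=1$.

Since $\phi$ vanishes for $w_j=p_j(\rho)$ and $0<\rho<1$, so does $g_i$. Each $p_j$ has a simple nonzero root that is not a root of the others. Continue analytically along a loop that encloses this root but neither zero nor any other root. This multiplies $q_e\prod_kp_k^{e_k}$ by $\exp(2\pi\mathrm i\,e_j)$. So the terms in each class of $e$ modulo $\mathbb Z^{d+1}$ add up to zero separately. A non-integral $e$ is alone in its class, and thus $q_e=0$. It follows that
\[
g_i=\sum_jA_{ij}\big(w_j-p_j(\rho)\big)\qquad\text{with }A_{ij}\in\R .
\]

\noindent\textbf{Step 3.} The coefficient of $\rho$ in $g_i$ is $A_{i1}-A_{i0}$. Comparing the terms quadratic in $w$ gives
\[
\sum_i(A_{i1}-A_{i0})^2=\omega_0+\omega_1=1 .
\]
So the exponent $1$ occurs in some $g_i$. By Lemma \ref{le:test}, every semialgebraic $\theta$-certificate has $2^{d-1}\theta\le1$. Lemma \ref{le:cert}(a) now gives $\sSDO\ge d$. \qed

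\end{document}
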